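# How Much Does a Discounted Average Reveal? Regret, Precision and Arithmetic in Correlated Markovian Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the correlated Markovian bandit of Fiez, Sekar and Ratliff with binary rewards, where each epoch is summarized by one discount-averaged reward. We ask how the minimax regret over $n$ epochs depends on the discount factor $\gamma$ and on the number $B\ge\log_2 n$ of bits to which this average is reported. For a fixed number of arms, and up to an additive $O(\sqrt{\log n})$, we find three regimes. If $\gamma\le 1/2$, the regret has order $\sqrt{n/B}$. If $\gamma$ is a root of a polynomial with coefficients in $\{-1,0,1\}$ that does not vanish at $1$, it has order $\sqrt n$, even with exact reports and arbitrarily weak dependence. For every other $\gamma>1/2$ outside a set of transcendental numbers of Hausdorff dimension zero, it has order $\min\{\sqrt n,n/B\}$, provided the allowed mixing time exceeds a constant depending on $\gamma$. The main step is a construction, for every $\gamma>1/2$, of uniformly ergodic reward processes with different means whose discounted averages at regeneration times are exactly uniform.

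## 1. Introduction

Platforms often store a user's recent behavior as a single exponentially weighted score. Fiez, Sekar and Ratliff (2018) built this into a bandit problem. An arm is held for an epoch, a hidden state evolves under that arm's transition matrix, and the decision-maker then sees only the discounted average of the epoch's rewards. Epochs lengthen as an arm is replayed. Their algorithms treat each average as one noisy sample, and their worst-case regret bound is $O(\sqrt{n\log n})$ for every discount factor.

One sample per epoch seems the right count, since almost all the weight lies on a bounded number of rewards. When the rewards are clicks, three effects complicate it.

***Low-Order Digits:*** An old click has little weight, but it may still be readable from the low-order digits of the report.

***Overlaps:*** Click sequences with different totals may have equal or nearly equal discounted averages.

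***Hidden State:*** A Markovian environment can favor one such sequence over another, moving its click rate while barely changing the reports.

### 1.1 Contributions and Organization

We study the following question: *how much regret can be saved by reporting the discounted average more precisely?*

With $m$ arms and $B$ bits, the answer is the rate $\Phi$ below. It is tight up to a factor $O(\sqrt{\log m})$ and an additive $O(m\sqrt{\log n})$. Here $\lambda<1$ bounds the one-step dependence of the chains, and $\lambda_0(\gamma)<1$ is a constant.

| Discount factor | Rate $\Phi$ | Lower bound holds for |
|---|---|---|
| $\gamma\le 1/2$ | $\sqrt{mn/B}$ | every $\lambda$ |
| $\gamma>1/2$, separated | $\min\{\sqrt{mn},\,n/B\}$ | $\lambda\ge\lambda_0(\gamma)$ |
| $\gamma>1/2$, resonant | $\sqrt{mn}$ | every $\lambda>0$ |

The two classes are defined in Section 2.2. Every rational number and almost every real number in $(0,1)$ is separated. The resonant numbers are dense in $(1/2,1)$.

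Thus at $\gamma=1/2$ extra precision helps from the start. At $\gamma=0.9$ it does not improve the order of the regret until there are about $\sqrt{n/m}$ bits, after which the regret falls as $1/B$. At $\gamma=(\sqrt5-1)/2$ it never helps.

Section 2 states the problem, Section 3 gives the results with proof sketches, and Section 4 lists what remains open. Appendix A collects notation and Appendix B contains the complete proofs.

### 1.2 Background and Related Work

The closest work is Fiez et al. (2018), from which we take the model, the epoch schedule, the regret and its decomposition. Their bounds allow arbitrary rewards in $[0,1]$. Hira et al. (2026) obtain logarithmic gap-dependent and near-square-root worst-case bounds for independent arms with hidden states, when every reward is observed. Work on quantized bandit feedback (Hanna et al., 2022; Lau et al., 2026) asks how few bits preserve the usual rates. We know of no earlier bandit result in which extra bits of a discounted average improve those rates, or in which the rate depends on the arithmetic of $\gamma$.

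Our algorithm uses standard parts: geometric blocks as in UCB2 (Auer et al., 2002a) and confidence levels in the style of MOSS (Audibert and Bubeck, 2009). The final testing step of our lower bounds follows Auer et al. (2002b).

A discounted sum of clicks is an expansion in base $1/\gamma$, and we borrow several ideas from that subject. Digit processes with absolutely continuous sums go back to Rényi (1957) and Parry (1960). Dajani and de Vries (2007) obtain a family of them by choosing digits at random, and digit frequencies of such expansions are studied by Li (2019). These constructions use the real-valued remainder as their state, which does not contract in total variation. What we add is a family with a uniform one-step contraction, a varying mean, and likelihood ratios bounded independently of the precision.

Our interval trees resemble the inducing schemes of Young (1998). Proposition 3 uses standard separation arguments (Garsia, 1962; Hochman, 2014), and Proposition 12 uses the Fourier argument of Erdős (1939).

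## 2. Preliminaries

### 2.1 Problem Statement

There are $m\ge2$ arms, $n\ge m$ epochs, and a hidden state in a finite set $\Theta$ of any size. When arm $j$ is played in state $\theta_t$, a reward $r_t\in\{0,1\}$ is drawn with mean $\bar r_j(\theta_t)$. Independently, $\theta_{t+1}\sim P_j(\theta_t,\cdot)$. The initial state is arbitrary.

**Assumption 1.** *Each $P_j$ is irreducible, and any two of its rows are within total variation distance $\lambda$, for a known $\lambda\in[0,1)$.*

This implies both assumptions of Fiez et al. Since any two rows overlap, $P_j$ is aperiodic and its multiplicative reversiblization has positive entries.

Let $\mu_j$ be the stationary mean reward of arm $j$, let $\mu_*=\max_j\mu_j$, and let $\Delta_j=\mu_*-\mu_j$. The $i$-th pull of an arm is an epoch of $\tau(i)=\tau_0+\zeta(i-1)$ iterations, for fixed positive integers $\tau_0,\zeta$. The number of pulls of arm $j$ in $n$ epochs is $T_j$.

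**Reward Model.** Write the rewards of an epoch as a binary word $w=w_1\cdots w_\tau$, *most recent first*. Its length is $|w|$ and its number of ones is $\#w$. For a known $\gamma\in(0,1)$, the epoch's reward is
$$Z(w)=\frac{1-\gamma}{1-\gamma^\tau}\sum_{i=1}^{\tau}\gamma^{i-1}w_i .$$
The decision-maker sees only the *report* $2^{-B}\lfloor 2^BZ(w)\rfloor$, where $B\ge\log_2n$ is an integer. We also allow $B=\infty$, meaning exact reports, which is the original model.

**Definition 1 (Minimax Regret).** *If $Z_k$ is the reward of epoch $k$, the regret of a policy $\alpha$ is $R^\alpha(n)=n\mu_*-\mathbb E\sum_{k=1}^nZ_k$. The minimax regret is $\mathcal R(n,B)=\inf_\alpha\sup R^\alpha(n)$, with the supremum over instances satisfying Assumption 1. Policies may depend on $n$.*

Throughout, $c$ and $C$ are positive constants that depend only on $\gamma,\lambda,\tau_0,\zeta$ and may change from line to line.

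### 2.2 Technical Challenges and the Arithmetic of the Discount Factor

**Example 1 (An Invisible Click).** If $\gamma=(\sqrt5-1)/2$, then $1=\gamma+\gamma^2$. Replacing $100$ by $011$ anywhere in an epoch adds a click and leaves $Z$ unchanged. If $\gamma=0.618$, no such replacement exists.

Let $\mathcal F$ be the set of polynomials $f$ with coefficients in $\{-1,0,1\}$ and $f(1)\ne0$.

**Definition 2 (Resonant and Separated).** *We call $\gamma$ resonant if $f(\gamma)=0$ for some $f\in\mathcal F$. We call it separated if there is $\kappa>0$ with $|f(\gamma)|\ge\kappa^{1+\deg f}$ for all $f\in\mathcal F$.*

**Proposition 3 (Classification of Discount Factors).** *Every $\gamma\le1/2$ is separated, as is every non-resonant algebraic $\gamma$. The resonant numbers are irrational and dense in $(1/2,1)$. The numbers that are not separated form a set of Hausdorff dimension zero.*

The proof is in Appendix B.1. The difficult case is a non-resonant $\gamma>1/2$. Here no finite replacement can hide a click exactly. Longer replacements can hide it approximately, but a lower bound must work at every precision without letting the mixing time grow.

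## 3. Regret Analysis

### 3.1 Regret Decomposition

We need a two-sided form of the decomposition of Fiez et al. It also holds on countable state spaces.

**Proposition 4 (Regret Decomposition).** *Every policy satisfies $\big|R^\alpha(n)-\sum_j\Delta_j\mathbb E[T_j]\big|\le Cm$.*

**Proof.** Given the past, the $t$-th reward in an epoch of arm $j$ has mean within $\lambda^{t-1}$ of $\mu_j$. Hence
$$\big|\mathbb E[Z\mid\text{past}]-\mu_j\big|\le\sum_{t=1}^{\tau}\gamma^{\tau-t}\lambda^{t-1}\le\tau\max\{\gamma,\lambda\}^{\tau-1}.\tag{1}$$
This is summable in $\tau$, and each arm uses each epoch length at most once. ∎

### 3.2 DecodeUCB Algorithm Analysis

Let $\hat\mu_j(N)$ be an estimate computed from the first $N$ reports of arm $j$. Let $N_0$ be a power of two, and let $\sigma$ be a positive function with $N\sigma(N)$ nondecreasing. We say that the estimates have *accuracy $\sigma$ from $N_0$ on* if, under any policy, there is an event $E$ with $\mathbb P(E^c)\le m/n$ such that
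$$\mathbb P\big(E,\ T_j\ge N,\ |\hat\mu_j(N)-\mu_j|>x\sigma(N)\big)\le2e^{-x^2}\tag{2}$$
for all $j$, all $N_0\le N\le n$ and all $x>0$.

Let $N_*$ be the largest power of two not exceeding $n/m$. For $N\le N_*$, define the confidence window
$$\rho(N)=\sigma(N)\sqrt{\log(mN_*^2/N^2)}.$$

> **Algorithm 1: DecodeUCB**
> 1. Pull each arm $N_0$ times.
> 2. Select an arm $j$ maximizing $\hat\mu_j(N_j)+\rho(N_j)$, where $N_j$ is its current number of pulls.
> 3. If $N_j<N_*$, pull it $N_j$ more times and return to step 2. Otherwise pull it in all remaining epochs.

**Lemma 5 (From Accuracy to Regret).** *With estimates of accuracy $\sigma$ from $N_0$ on, DecodeUCB has regret at most $Cm\big(N_0+\max_{N\le N_*}N\rho(N)\big)$.*

**Theorem 6 (Regret Bound for DecodeUCB).** *With suitable estimates, DecodeUCB has regret at most $C\Phi\sqrt{\log m}+Cm\sqrt{\log n}$ in each of the following cases:*

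- *(a) $\Phi=\sqrt{mn}$, for every $\gamma$;*
- *(b) $\Phi=\sqrt{mn/B}$, if $\gamma\le1/2$;*
- *(c) $\Phi=n/B$, if $\gamma$ is separated;*
- *(d) $\Phi=0$, if $\gamma$ is not resonant and $B=\infty$.*

The complete proofs are in Appendices B.2 and B.3.

**Proof (sketch).** In (a) we average the reports. In (b), every report determines the last $cB$ rewards of its epoch. In (c), a report determines the number of clicks as long as the epoch has length at most $cB$. In (d) it always does. ∎

Case (c) discards every long epoch and uses only about $B^2$ rewards per arm. We show next that a long epoch really can be worth only a constant number of samples.

### 3.3 Preliminaries for Lower Bounds

Our hard instances emit independent random words, each from its last letter to its first. Let $p$ be a probability law on nonempty binary words with finite mean length $\bar\ell$. For a nonempty word $u$, put
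$$Dp(u)=\sum_{v\ne\emptyset}p(vu),\qquad G(u)=p(u)+Dp(u).$$
Thus $G(u)$ is the probability that a word has suffix $u$.

The *word chain* of $p$ has states $\{u:G(u)>0\}$, recording the part of the current word emitted so far. The reward in state $u$ is its first letter $u_1$. For each letter $a$, the transitions are
$$P(u,au)=\frac{G(au)}{G(u)},\qquad P(u,a)=\frac{p(u)}{G(u)}\,G(a).\tag{3}$$
The second kind of transition ends a word and starts a new one. Direct substitution shows that $\pi=G/\bar\ell$ is stationary. The mean reward is therefore $\sum_wp(w)\#w/\bar\ell$.

**Definition 7 (Tilt).** *An $M$-tilt is a pair $(p,d)$, with $p$ as above and $d$ a signed measure on words, such that*
$$Dp\le Mp,\qquad |d|\le p,\qquad\sum_wd(w)=\sum_wd(w)|w|=0,\qquad\sum_wd(w)\#w>0.$$

For $0\le\epsilon\le1/2$, let $p_\epsilon=p+\epsilon d$, and define $G_\epsilon,\pi_\epsilon,P_\epsilon$ accordingly. These chains share one state space, and their mean reward increases linearly in $\epsilon$.

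Since $Dp_\epsilon\le3Mp_\epsilon$, a word ends at each step with probability at least $1/(1+3M)$. The chains are therefore irreducible, and their rows are within distance $3M/(1+3M)$. Moreover,
$$p_\epsilon/p,\quad G_\epsilon/G,\quad\pi_\epsilon/\pi\quad\text{all take values in }[1-\epsilon,1+\epsilon].\tag{4}$$
Each tilt we use depends only on $\gamma$ and $\lambda$.

Let $K_\epsilon(\theta,\tau)$ be the joint law of the report and the next epoch's initial state, when this chain runs for an epoch of length $\tau$ from state $\theta$.

**Lemma 8 (From Information to Regret).** *Fix an $M$-tilt with $3M/(1+3M)\le\lambda$. Suppose that for all $\theta,\tau$ and $0\le\epsilon\le1/2$ there are laws $\tilde K_\epsilon(\theta,\tau)$, within total variation distance $1/(8n)$ of $K_\epsilon(\theta,\tau)$, such that*
$$\mathrm{KL}\big(\tilde K_0(\theta,\tau)\,\|\,\tilde K_\epsilon(\theta,\tau)\big)\le C\epsilon^2k(\tau).$$
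*If $\sum_{i\le N}k(\tau(i))\le aN+b$ for all $N$, where $a\ge1$ and $b\ge0$, then*
$$\mathcal R(n,B)\ge\frac{cn}{\sqrt{an/m+b}}-Cm.$$

The proof, including the reduction to finitely many states, is in Appendix B.4.

### 3.4 Lower Bound Analysis

For a letter $a$ and a word $w$, define
$$S_a(z)=\gamma z+(1-\gamma)a,\qquad S_w=S_{w_1}\circ\cdots\circ S_{w_{|w|}},\qquad J_w=S_w([0,1]).$$
Emitting $w$ changes a running discounted average from $z$ to $S_w(z)$. The next theorem is our central construction. It lets the click rate vary while the running average at word boundaries stays exactly uniform.

**Theorem 9 (A Tilt That Preserves the Uniform Law).** *For every $\gamma\in(1/2,1)$ there are $M<\infty$ and an $M$-tilt such that*
$$\sum_wp_\epsilon(w)\,\mathrm{Unif}(J_w)=\mathrm{Unif}[0,1]\qquad\text{for all }0\le\epsilon\le1/2.\tag{5}$$

The complete proof is in Appendix B.5.

**Proof (sketch).** A tiling of $[0,1]$ by intervals $J_w$ gives a word law $w\mapsto\gamma^{|w|}$ that preserves the uniform distribution. Because $J_0$ and $J_1$ overlap, some tiling has more ones than zeros on average. Moving mass from its mirror image to it gives the direction $d$. To obtain $Dp\le Mp$, we use a family of tilings that is closed under deleting prefixes, and mix in the resulting tilings with geometric weights. ∎

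With this $M$, define $\lambda_0(\gamma)=3M/(1+3M)<1$.

**Theorem 10 (Lower Bounds).** *We have $\mathcal R(n,B)\ge c\Phi-Cm$ in each of the following cases:*

- *(a) $\Phi=\sqrt{mn/B}$, if $\gamma\le1/2$;*
- *(b) $\Phi=\sqrt{mn}$, if $\gamma$ is resonant and $\lambda>0$;*
- *(c) $\Phi=\min\{\sqrt{mn},\,n/B\}$, if $\gamma>1/2$ and $\lambda\ge\lambda_0(\gamma)$.*

The complete proof is in Appendix B.6.

**Proof (sketch).** In (a), a report can be computed by reading $O(B)$ rewards on average. In (b), the tilt exchanges two words that have the same effect on $Z$. In (c) we use Theorem 9. Once an epoch is longer than $CB$, its report is nearly a rounded uniform point of $J_u$, where $u$ is the unfinished word. It then carries no more information than $u$ does. ∎

**Corollary 11 (Minimax Regret).** *In each row of the table in Section 1.1,*
$$c\Phi-Cm\ \le\ \mathcal R(n,B)\ \le\ C\Phi\sqrt{\log m}+Cm\sqrt{\log n}.$$
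*Moreover, for exact reports, fixed $m$ and every $\lambda\in(0,1)$, the minimax regret is $\Theta(\sqrt n)$ if $\gamma$ is resonant and $O(\sqrt{\log n})$ otherwise.*

#### 3.4.1 Discussion of Regret Bounds

For clicks, the worst-case bound of Fiez et al. is thus optimal up to its logarithm precisely at the resonant discount factors. The large improvement at other $\gamma>1/2$ requires very precise reports. Theorem 10(c) shows that this requirement belongs to the problem and cannot be removed by a better decoder.

The resonant lower bound holds however small $\lambda>0$ is. The next result shows that it can fail at $\lambda=0$, so the hidden state is essential.

**Proposition 12 (Resonance Without Memory).** *If $\gamma=(\sqrt5-1)/2$ and $\lambda=0$, then $\mathcal R(n,\infty)\le Cm\log n$.*

The proof is in Appendix B.7.

## 4. Conclusion and Future Work

A discounted average of a long epoch can be worth the whole epoch, about $B$ samples, or a constant number of samples. The overlap of $J_0$ and $J_1$ decides what happens at moderate precision. Exact relations among powers of $\gamma$ decide what happens at infinite precision.

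Several cases remain open. We have not determined the finite-precision rate for non-resonant $\gamma>1/2$ when $\lambda<\lambda_0(\gamma)$. At $\lambda=0$ this appears to involve the regularity of Bernoulli convolutions. For $\gamma$ that is neither resonant nor separated, our bounds match only when $B=O(\sqrt{n/m})$ or $B=\infty$. We have not optimized the logarithmic terms, and we make no claim that decoding is computationally efficient when $\gamma>1/2$.

## Appendix A. Notation Table

| Notation | Meaning |
|---|---|
| $m,\ n,\ B$ | Numbers of arms, epochs and reported bits |
| $\gamma,\ \lambda$ | Discount factor and bound on the distance between rows |
| $\tau(i),\ T_j$ | Length of an arm's $i$-th epoch and number of pulls of arm $j$ |
| $\#w,\ Z(w)$ | Number of clicks and discounted average of a word |
| $\sigma,\ \rho$ | Accuracy and confidence window |
| $p_\epsilon,\ G_\epsilon,\ \pi_\epsilon$ | Word law, suffix probabilities and stationary law |
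| $S_w,\ J_w$ | Affine map of a word and its image of $[0,1]$ |

## Appendix B. Proofs

### B.1 Proof of Proposition 3

If $\gamma\le1/2$, the lowest-order term of $f(\gamma)$ exceeds the sum of the others in absolute value by at least $\gamma^{\deg f}$. So $\gamma$ is separated.

Let $\gamma$ be algebraic and non-resonant, and choose an integer $a\ge1$ such that $a\gamma$ is an algebraic integer. Then $a^{\deg f}f(\gamma)$ is a nonzero algebraic integer in $\mathbb Q(\gamma)$. Its conjugates have modulus at most $C^{1+\deg f}$ and its norm has modulus at least one, so $\gamma$ is separated.

A resonant number is an algebraic integer in $(0,1)$, hence irrational. For density, take $\gamma\in(1/2,1)$ and its greedy expansion $1=\sum_{i\ge1}a_i\gamma^i$, with $a_i\in\{0,1\}$. At least two digits equal one. For large $k$, the polynomial $1-\sum_{i\le k}a_iz^i$ therefore lies in $\mathcal F$, and its positive root tends to $\gamma$.

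For the last claim, fix $1/2<r<r_1<1$. In the rest of this proof, constants depend only on $r$ and $r_1$. Write $f=z^kg$ with $|g(0)|=1$. Since $|g(z)|\le1/(1-|z|)$, Jensen's formula bounds the number of zeros $z_i$ of $g$ in $|z|<r_1$ by a constant $k_0$.

Divide $g$ by the Blaschke factors of these zeros for that disc. The quotient has no zeros there, is bounded by $1/(1-r_1)$, and has modulus at least one at $0$. By Harnack's inequality its modulus is at least $c$ on $|z|\le r$. Hence, for $x\in[1/2,r]$,
$$|f(x)|\ge c\,2^{-\deg f}\min\{1,\min_i|x-z_i|\}^{k_0}.$$

If $x$ is neither resonant nor separated, then for every $\kappa\in(0,1/2)$ it satisfies $|f(x)|<\kappa^{\deg f}$ for infinitely many $f$. For large degree $\ell$, these inequalities confine $x$ to at most $k_03^{\ell+1}$ intervals of length $C(2\kappa)^{\ell/k_0}$. Such $x$ form a set of dimension at most $k_0\log3/\log(1/(2\kappa))$. Let $\kappa\to0$ and then $r\to1$. The resonant numbers are countable, so they add nothing. ∎

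### B.2 Proof of Lemma 5

If $N_*<N_0$, then $n\le mN_0$ and there is nothing to prove. Otherwise, let $X$ be the maximum of $(|\hat\mu_j(N)-\mu_j|-\rho(N))_+$ over all arms and all counts $N\in\{N_0,2N_0,\dots,N_*\}$ that they reach.

Integrate (2), using $\int_x^\infty e^{-y^2}dy\le e^{-x^2}$ for $x\ge0$ and $N\sigma(N)\le N_*\sigma(N_*)$. This gives
$$\mathbb E[X\mathbf 1_E]\le\sum_{j,N}2\sigma(N)\frac{N^2}{mN_*^2}\le4\sigma(N_*).$$

If step 2 selects arm $j$ at count $N$, its index is at least that of an optimal arm. Hence $\Delta_j\le2X+2\rho(N)$.

Apply this at each arm's last selection. An arm last selected at $N<N_*$ has $T_j\le2N$. At most one arm is selected at $N_*$, and it has $T_j\le n\le2mN_*$. An arm never selected has $T_j=N_0$. Therefore
$$\sum_j\Delta_jT_j\le mN_0+2nX+8m\max_{N\le N_*}N\rho(N).$$
Take expectations on $E$ and use $n\sigma(N_*)\le CmN_*\rho(N_*)$. The event $E^c$ contributes at most $m$, and Proposition 4 completes the proof. ∎

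### B.3 Proof of Theorem 6

Take $N_0=1$ and let $E$ be the whole space. We may assume that $B$ exceeds any given constant, since otherwise $n\le2^B$ is bounded. An error bound $(1+x)\sigma'$ that fails with probability at most $2e^{-x^2}$ implies (2) with $\sigma=3\sigma'$, because (2) is trivial for $x\le1/2$.

**Concentration of click counts.** Let $X$ count the clicks in the last $h$ iterations of an epoch of arm $j$ and length $\tau$. Condition on the past and on the epoch's initial state. Then
$$|\mathbb EX-h\mu_j|\le\lambda^{\tau-h}/(1-\lambda).$$

Let $a_t$ be the indicator of those $h$ iterations, and reveal the pairs $(\theta_t,r_t)$ in order. The oscillation of $P_j^k\bar r_j$ is at most $\lambda^k$. So the $t$-th increment of the Doob martingale of $X$ has conditional range at most $b_t=\sum_{u\ge t}a_u\lambda^{u-t}$.

We have $b_t\le1/(1-\lambda)$ and $\sum_tb_t\le h/(1-\lambda)$. Hoeffding's lemma then gives $\mathbb Ee^{y(X-\mathbb EX)}\le e^{Cy^2h}$ for every real $y$.

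Now use deterministic windows $h_i\le\tau(i)$ in the first $N$ pulls of the arm, and let $H=\sum_ih_i$. By the usual exponential supermartingale over epochs, the probability that these pulls occur and the observed click frequency differs from $\mu_j$ by more than
$$\frac CH\sum_{i\le N}\lambda^{\tau(i)-h_i}+\frac{Cx}{\sqrt H}\tag{6}$$
is at most $2e^{-x^2}$.

**Case (a).** Average the reports. The rounding error is at most $1/n$, and the bias is at most $C/N$ by (1). The Azuma–Hoeffding inequality gives $\sigma(N)=C/\sqrt N$.

**Case (b).** We may take $B<\infty$, since (d) covers $B=\infty$. If $\gamma<1/2$, two words of the same length that first differ at position $k$ have averages at least $(1-2\gamma)\gamma^{k-1}$ apart.

If $\gamma=1/2$, then $Z(w)$ has binary expansion $0.www\ldots$. The report gives the first $B$ digits, except that the all-ones word is recognized by its report $1$.

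In both cases the report determines the first $\min\{\tau,h\}$ letters, for an integer $h\ge cB$. Use $h_i=\min\{\lceil i/2\rceil,h\}$ in (6). The sum there is bounded and $H\ge cN\min\{N,B\}$. Thus $\sigma(N)=C(1/N+1/\sqrt{NB})$.

**Cases (c) and (d).** If $|w|=|w'|=\tau$ and $\#w\ne\#w'$, then $|Z(w)-Z(w')|\ge(1-\gamma)|f(\gamma)|$ for some $f\in\mathcal F$ of degree less than $\tau$. In (c), the report therefore determines $\#w$ in each of an arm's first $N_1\ge cB$ epochs. In (d) the same holds with $N_1=\infty$.

Apply (6) to the first $N'=\min\{N,N_1\}$ epochs, with $h_i=\tau(i)$. Since $H\ge N'^2/2$, we get $\sigma(N)=C(1/N+1/B)$.

**Conclusion.** For $N\le N_*$,
$$\sqrt{\log(mN_*^2/N^2)}\le C\min\Big\{\sqrt{\log n},\ \sqrt{(N_*/N)\log m}\Big\}.$$
In Lemma 5, use the first bound for the term $1/N$ of $\sigma$ and the second for the other terms. Since $N_*\le n/m$, all four claims follow. ∎

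### B.4 Proof of Lemma 8

Fix a policy and a one-letter initial state. In the null instance every arm uses the word chain of $p$. In instance $j$, arm $j$ uses $p_\epsilon$ instead, and is better than the others by $c\epsilon$.

Record the arms, the reports and the states between epochs. Form surrogate experiments by replacing every $K$ with $\tilde K$. This changes the law of the record by at most $1/8$ in total variation.

Choose $j$ with $\mathbb E[T_j]\le n/m$ in the surrogate null. By the chain rule, the divergence from the surrogate null to surrogate $j$ is at most $C\epsilon^2(an/m+b)$. Take $\epsilon=c/\sqrt{an/m+b}\le1/2$ so that this is at most $1/32$. Pinsker's inequality then bounds their distance by $1/8$.

In the true instance $j$, it follows that
$$\mathbb E[T_j]\le n/2+n/8+n/8=3n/4.$$
By Proposition 4, the regret is at least $cn\epsilon-Cm$.

Finally we make the state space finite. Replace each word longer than $L$ by its last $L$ letters. This leaves (3) unchanged at states shorter than $L$ and forces the word to end at states of length $L$. The truncated chains share a finite state space and satisfy Assumption 1.

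For $L>n\tau(n)+1$, the rewards over the horizon have the same law as before. The stationary means converge to their original values as $L\to\infty$, by monotone convergence in $\sum_wp_\epsilon(w)\#w$ and in $\bar\ell$. So the regret converges too. ∎

### B.5 Proof of Theorem 9

Write $J=[0,1]$, so that $J_0=[0,\gamma]$ and $J_1=[1-\gamma,1]$. Their overlap has length $\delta=2\gamma-1>0$. All intervals below are closed and have positive length.

**Step 1: Trees.** A *tree for* an interval $I\subsetneq J$ has words $v$ as nodes, each labeled by an interval $I_v\subseteq J$. The root is the empty word, with label $I$. The tree grows by three rules.

1. If $I_v=J$, then $v$ is a leaf.
2. If $I_v\subseteq J_a$ for some $a$, choose any such $a$. The only child is $va$, with label $S_a^{-1}I_v$.
3. Otherwise $I_v=[x,y]$ with $x<1-\gamma$ and $y>\gamma$. Choose $z\in\{1-\gamma,\gamma\}$, taking $z=\gamma$ if $x=0$ and $z=1-\gamma$ if $y=1$. The children are $v0$ and $v1$, with labels $S_0^{-1}[x,z]$ and $S_1^{-1}[z,y]$.

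The subtree below a non-leaf $v$ is a tree for $I_v$. The rules are also invariant under *mirroring*, which reflects $J$ and exchanges the two letters.

**Step 2: Trees are small.** We claim that there is $A=A(\gamma)$ such that every tree satisfies
$$\sum_{\text{nodes }v}\gamma^{|v|}\le A.\tag{7}$$
Choose $s\in(0,1)$ with
$$(1-\gamma)^s\le\tfrac12,\qquad\tfrac12\xi^s+(1-\xi)^s\le1\quad\text{for all }\xi\in[\delta,1].\tag{8}$$
This is possible because at $s=1$ both inequalities hold with a uniform margin.

Call a label *anchored* if it contains exactly one endpoint of $J$. Define $V(J)=0$, $V(I)=|I|^s/2$ for anchored $I$, and $V(I)=|I|^s$ otherwise. The children of any node have total $V$ at most $\gamma^{-s}$ times that of the node, as we check case by case.

- Under rule 2, the length is multiplied by $1/\gamma$, and an anchored label stays anchored or becomes $J$.
- Under rule 3 with an anchored label, one child is a leaf. The other comes from at most a fraction $1-\gamma$ of the label. The first inequality of (8) applies.
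- Under rule 3 with an unanchored label, one child is anchored and comes from at least a fraction $\delta$ of the label. The second inequality of (8) applies.

So the total of $V$ at depth $k$ is at most $\gamma^{-sk}$. A node with two children has $V\ge\delta/2$, so there are at most $2\gamma^{-sk}/\delta$ such nodes at depth $k$. Summing over smaller depths, the number of all nodes at depth $k$ is $O(\gamma^{-sk})$, uniformly over trees. This proves (7).

**Step 3: Tilings.** The interval $I$ is the union, with disjoint interiors, of the $J_w$ for leaves of depth less than $k$ and the $S_vI_v$ for nodes of depth $k$. By (7), the total length of the latter tends to zero. So the leaf intervals tile $I$ up to a null set.

Define the *leaf measure* by $t(w)=\gamma^{|w|}$ on leaves and $t(w)=0$ elsewhere. Its total mass is $|I|$. Counting the proper prefixes of each leaf gives
$$\sum_wt(w)|w|=\sum_{\text{non-leaves }v}\gamma^{|v|}|I_v|\le A.\tag{9}$$

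Partition $J$ into two or three intervals, choose a tree for each, and add the leaf measures. Call the result a *basic law*, and let $\mathcal Q$ be the set of countable mixtures of basic laws. Every $q\in\mathcal Q$ is a probability law on nonempty words, has mean length at most $3A$, and satisfies $\sum_wq(w)\mathrm{Unif}(J_w)=\mathrm{Unif}(J)$.

**Step 4: Deleting prefixes.** If $t_v$ is the leaf measure of the subtree below $v$, then
$$Dt=\sum_{\text{non-leaves }v\ne\emptyset}\gamma^{|v|}t_v.$$
Each $t_v$ is dominated by a basic law, obtained by adding trees for the one or two intervals that complete $I_v$ to $J$. By (7) and linearity,
$$\text{for every }q\in\mathcal Q\text{ there is }q'\in\mathcal Q\text{ with }Dq\le3Aq'.\tag{10}$$

**Step 5: An unbalanced tiling.** Let $\iota(w)=2\#w-|w|$ be the number of ones minus the number of zeros. We find a basic law $q$ with $\sum_wq(w)\iota(w)>0$.

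Fix $k_0$ with $\gamma^{k_0}\le\delta$. For large $k$, we build two trees for
$$I=J_{01^{k-1}}=[\gamma-\gamma^k,\gamma].$$
The first follows the word $01^{k-1}$ by rule 2 and has this word as its only leaf. For it, $\sum_wt(w)\iota(w)=\gamma^k(k-2)$.

The second chooses the letter $1$ whenever rule 2 permits. Through depth $k-k_0$ its labels have length at most $\delta$, so rule 2 applies. It therefore has a single node $v$ at that depth.

Along the path to $v$, track the distance from the left endpoint of the label to $1$. This distance starts above $1-\gamma$, and each letter $1$ divides it by $\gamma$. A letter $0$ is used only when the left endpoint is below $1-\gamma$, and afterwards the distance exceeds $\delta/\gamma$.

The distance never exceeds one, so the runs of ones in $v$ have length bounded independently of $k$. Hence the number $z_k$ of zeros in $v$ tends to infinity. Applying (9) to the subtree below $v$, the second tree satisfies
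$$\sum_wt(w)\iota(w)\le\gamma^k\big(k-k_0-2z_k+A\gamma^{-k_0}\big),$$
which is less than $\gamma^k(k-2)$ for large $k$.

Complete both trees to basic laws, using the same trees for the rest of $J$. The two laws give different means to $\iota$, so one of these means is nonzero. Mirroring that law if necessary gives $q$.

**Step 6: The tilt.** Let $\bar q$ be the mirror image of $q$. Put $q_0=(q+\bar q)/2$, and use (10) to choose $q_{i+1}\in\mathcal Q$ with $Dq_i\le3Aq_{i+1}$. Define
$$p=\sum_{i\ge0}2^{-i-1}q_i,\qquad d=\frac{q-\bar q}{4}.$$
Then $Dp\le6Ap$ and $|d|\le q_0/2\le p$.

Mirroring preserves length, so $\sum d(w)=\sum d(w)|w|=0$. Also $\sum d(w)\#w=\frac14\sum q(w)\iota(w)>0$. Thus $(p,d)$ is a $6A$-tilt. Finally,
$$p_\epsilon=\frac{1+\epsilon}{4}q+\frac{1-\epsilon}{4}\bar q+\sum_{i\ge1}2^{-i-1}q_i$$
belongs to $\mathcal Q$, which gives (5). ∎

### B.6 Proof of Theorem 10

We apply Lemma 8 three times. In (a) and (c) we may assume $B<\infty$, since otherwise $\Phi=0$.

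A likelihood ratio formed from boundedly many of the ratios in (4) and their inverses is $1+O(\epsilon)$. The corresponding KL divergence is then $O(\epsilon^2)$, since it is at most the $\chi^2$ divergence.

**Case (a).** Let $p$ be uniform on the two one-letter words, with $d(1)=1/2$ and $d(0)=-1/2$. This is a $0$-tilt. The initial state fixes $w_\tau$. The other letters and the next state are independent Bernoulli variables with mean $(1+\epsilon)/2$.

Read $w_1,w_2,\dots$ until the report is determined, and let $T\le\tau-1$ be the number of letters read. For $\gamma\le1/2$, the report is nondecreasing in the lexicographic order on words, and it jumps at most $2^B$ times. So at most $2^B$ prefixes of any given length leave it undetermined.

When $\epsilon=0$, this gives $\mathbb P(T>i)\le2^{B-i}$ and $\mathbb ET\le B+2$. By the chain rule for the stopped sequence and data processing, $\mathrm{KL}(K_0\|K_\epsilon)\le C\epsilon^2B$. Apply Lemma 8 with $\tilde K=K$, $a=B$ and $b=0$.

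**Case (b).** Take $f\in\mathcal F$ with $f(\gamma)=0$ and $f(1)>0$. Write its coefficient vector as the difference of two binary words $x,y$ of the same length $\ell$. Then $S_x=S_y$ and $\#x>\#y$.

Let $p(w)$ be proportional to $(\lambda/8)^{|w|}$ for $1\le|w|\le\ell$. Let $d(x)=p(x)$ and $d(y)=-p(x)$, with $d=0$ elsewhere. Since
$$Dp\le p\sum_{i\ge1}(\lambda/4)^i\le(\lambda/3)\,p,$$
this is a $(\lambda/3)$-tilt, and it meets the mixing condition of Lemma 8.

Consider the $\tau$ transitions from the initial state $\theta$ to the next initial state $u$. If no word ends, the path has probability $G_\epsilon(u)/G_\epsilon(\theta)$. Otherwise it completes a word $w^0$ with suffix $\theta$, emits whole words $w^1,\dots,w^k$ for some $k\ge0$, and ends in $u$. By (3), its probability is
$$\frac{p_\epsilon(w^0)}{G_\epsilon(\theta)}\Big(\prod_{i=1}^kp_\epsilon(w^i)\Big)G_\epsilon(u).$$

Coarsen the path by identifying $x$ with $y$ among $w^1,\dots,w^k$. These words lie entirely inside the epoch and $S_x=S_y$, so the coarsened path still determines $Z$ and $u$.

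The middle product no longer depends on $\epsilon$, because $p_\epsilon(x)+p_\epsilon(y)$ does not. At most three factors remain in the likelihood ratio. Hence $\mathrm{KL}(K_0\|K_\epsilon)\le C\epsilon^2$ for every $\tau$ and every $B\le\infty$. Apply Lemma 8 with $\tilde K=K$, $a=1$ and $b=0$.

**Case (c).** Use the tilt of Theorem 9. Let $C_1$ be a large constant, chosen below.

For $\tau\le C_1B$, take $\tilde K=K$. By (3) and (4), each transition contributes divergence at most $C\epsilon^2$, so we may take $k(\tau)=\tau$.

For $\tau>C_1B$, consider the stationary word chain indexed by all integers, and let
$$Y=(1-\gamma)\sum_{i\ge0}\gamma^ir_{\tau-i}.$$
Let $\tilde K_\epsilon$ be the law of $(2^{-B}\lfloor2^BY\rfloor,\theta_{\tau+1})$.

*The law of $Y$.* By (3), the time-reversed chain deletes the first letter of any state of length at least two. From a one-letter state it jumps to a word with law $p_\epsilon$. So, given $\theta_\tau=u$, the past rewards read $uW_1W_2\cdots$, where the $W_i$ are independent with law $p_\epsilon$.

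By (5), the composition $S_{W_1}\circ\cdots\circ S_{W_k}$ sends an independent uniform variable to a uniform variable. Letting $k\to\infty$ shows that, given $\theta_\tau=u$, the variable $Y$ is uniform on $J_u$ for every $\epsilon$.

The triple $(\theta_\tau,Y,\theta_{\tau+1})$ therefore has law
$$\pi_\epsilon(u)\ \mathrm{Unif}(J_u)(dy)\ P_\epsilon(u,u').$$
Its likelihood ratio is $1+O(\epsilon)$, so we may take $k(\tau)=1$. Moreover, $\pi_\epsilon\le G_\epsilon\le(1+3M)p_\epsilon$. By (5), $Y$ thus has density at most $1+3M$.

*The approximation error.* Let $h=\lfloor\tau/2\rfloor$. Couple the chain started at $\theta$ with the stationary chain so that they agree from iteration $h+1$ onward, except with probability $\lambda_0^h$. When they agree, they share the next state and at least the last $h$ rewards. Then $|Y-(1-\gamma^\tau)Z|\le\gamma^h$, and so $|Y-Z|\le2\gamma^h$.

The roundings of $Y$ and $Z$ can now differ only if $Y$ is within $2\gamma^h$ of a multiple of $2^{-B}$. Hence
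$$\|K_\epsilon-\tilde K_\epsilon\|_{\mathrm{TV}}\le\lambda_0^h+4(1+3M)2^B\gamma^h.$$
Since $B\ge\log_2n\ge1$, this is at most $1/(8n)$ when $C_1$ is large enough.

An arm uses each epoch length at most once, so $\sum_{i\le N}k(\tau(i))\le N+C_1^2B^2$. Lemma 8 gives
$$\mathcal R(n,B)\ge\frac{cn}{\sqrt{n/m+B^2}}-Cm\ge c\min\{\sqrt{mn},\,n/B\}-Cm.\qquad∎$$

### B.7 Proof of Proposition 12

Write $e(x)=\exp(2\pi\mathrm ix)$. Since $\gamma^{-k}+(-\gamma)^k$ is an integer for $k\ge1$, we have $|e(\gamma^k)-1|\le2\pi\gamma^{|k|}$ for all $k\in\mathbb Z$. So
$$\phi(\mu)=\prod_{k\in\mathbb Z}\big(1-\mu+\mu\,e(\gamma^k)\big)$$
is entire. It has no zero on $[0,1]$, because no $\gamma^k$ lies in $\mathbb Z+1/2$.

**The derivative of $\phi$ does not vanish on $[0,1]$.** For $\mu\ne1/2$, this follows by differentiating
$$|\phi(\mu)|^2=\prod_k\big(1-4\mu(1-\mu)\sin^2(\pi\gamma^k)\big).$$
At $\mu=1/2$, pairing $k$ with $-k$ gives
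$$\frac{\phi'(1/2)}{\phi(1/2)}=2\mathrm i\sum_{k\in\mathbb Z}\tan(\pi\gamma^k)=4\mathrm i\sum_{k=1,3,5,\dots}\tan(\pi\gamma^k).$$
Now $\tan(\pi\gamma)=-\tan(\pi\gamma^2)$ and $\gamma^3+\gamma^5+\dots=\gamma^2<1/2$. Since $\tan(x)/x$ is strictly increasing on $(0,\pi/2)$, the last sum is negative.

By compactness, there is $c_0>0$ such that $|\phi(x)-\phi(y)|\ge c_0|x-y|$ whenever $x,y\in[0,1]$ and $|x-y|\le c_0$.

**Estimating $\phi(\mu_j)$.** From an exact report we can compute
$$X=\sum_{t=1}^{\tau}e\Big(\gamma^{-t}\sum_{i=1}^{\tau}w_i\gamma^i\Big)=\sum_{t=1}^{\tau}\prod_{i=1}^{\tau}e(w_i\gamma^{i-t}).$$
Changing one letter changes $X$ by at most $C$. When $\lambda=0$, the letters are independent given the initial state, and all except $w_\tau$ have mean $\mu_j$.

If $w_\tau$ also had mean $\mu_j$, the $t$-th summand would have expectation within $C(\gamma^t+\gamma^{\tau-t})$ of $\phi(\mu_j)$. Hence $|\mathbb EX-\tau\phi(\mu_j)|\le C$. By bounded differences, the real and imaginary parts of $X-\mathbb EX$ are sub-Gaussian with variance proxy $C\tau$.

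Add $X$ over the first $N$ pulls of arm $j$ and divide by their total length. As in (6), the result $\bar X_N$ satisfies
$$\mathbb P\big(T_j\ge N,\ |\bar X_N-\phi(\mu_j)|>Cx/N\big)\le2e^{-x^2}.$$

**The policy.** Choose a power of two $N_0\le C\log n$ large enough that, with probability at least $1-m/n$, every arm's first $N_0$ reports average to within $c_0/2$ of its mean. This is possible by (1) and the Azuma–Hoeffding inequality. Call this event $E$. If $n\le mN_0$, the claim is trivial.

Let $\hat\mu_j(N)$ minimize $|\phi(x)-\bar X_N|$ over the $x\in[0,1]$ within $c_0/2$ of that initial average. On $E$, its error is at most $2|\bar X_N-\phi(\mu_j)|/c_0$. These estimates have accuracy $C/N$ from $N_0$ on, so Lemma 5 gives regret at most $Cm\log n$. ∎

## References

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47, 2002a.

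P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 32, 2002b.

K. Dajani and M. de Vries. Invariant densities for random β-expansions. *J. Eur. Math. Soc.*, 9, 2007.

P. Erdős. On a family of symmetric Bernoulli convolutions. *Amer. J. Math.*, 61, 1939.

T. Fiez, S. Sekar and L. J. Ratliff. Multi-armed bandits for correlated Markovian environments with smoothed reward feedback. arXiv:1803.04008, 2018.

A. M. Garsia. Arithmetic properties of Bernoulli convolutions. *Trans. Amer. Math. Soc.*, 102, 1962.

O. A. Hanna, L. F. Yang and C. Fragouli. Solving multi-arm bandit using a few bits of communication. *AISTATS*, 2022.

T. Hira, V. Boone, U. Ayesta and I. M. Verloop. Learning in Markovian bandits with non-observable states and constrained decision epochs. arXiv:2606.27448, 2026.

M. Hochman. On self-similar sets with overlaps and inverse theorems for entropy. *Ann. of Math.*, 180, 2014.

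I. Lau, D. McMorrow, K. Jamieson and J. Scarlett. Batched stochastic linear bandits with 1-bit communication constraints. arXiv:2605.30976, 2026.

Y.-Q. Li. Digit frequencies of beta-expansions. arXiv:1910.03292, 2019.

W. Parry. On the β-expansions of real numbers. *Acta Math. Acad. Sci. Hungar.*, 11, 1960.

A. Rényi. Representations for real numbers and their ergodic properties. *Acta Math. Acad. Sci. Hungar.*, 8, 1957.

L.-S. Young. Statistical properties of dynamical systems with some hyperbolicity. *Ann. of Math.*, 147, 1998.
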